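# Finding a General Lexicographic Ranking Function Whenever One of Fixed Dimension Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general notion of a lexicographic-linear ranking function (LLRF), each transition may be ranked by a different component, and only that component must be non-negative. Ben-Amram and Genaim asked for the complexity of this class for multipath linear-constraint loops (without precondition). We show that for every fixed $d$, a polynomial-time algorithm finds an LLRF for every rational or real loop that has one of dimension $d$. The algorithm solves a single linear program, and its output may have dimension $O(k^d)$, where $k$ is the number of paths. Over the integers we obtain the same guarantee in exponential time, and the corresponding promise problem is coNP-complete. Two lower bounds explain the form of this result. First, for each $d\ge2$, deciding whether dimension $d$ itself suffices is $\exists\mathbb R$-complete over the reals. With rational coefficients it is at least as hard as Hilbert's tenth problem over $\mathbb Q$, whose undecidability was recently announced. Second, under the Exponential Time Hypothesis, no sound termination prover that succeeds on all loops with an LLRF of dimension $d$ runs in time $N^{o(d)}$ on loops of size $N$.

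## 1 Introduction

A termination prover based on ranking functions needs a class of functions that is rich enough for the programs at hand and that can be searched. For numerical programs the usual choice is a *lexicographic-linear ranking function* (LLRF). This is a tuple $\langle f_1,\dots,f_d\rangle$ of affine functions such that, in each transition, some component is non-negative and decreases by at least 1, while the earlier ones do not increase. The number $d$ is its *dimension*.

We consider loops given by several *paths*, each a conjunction of linear constraints on the current values of the variables and their next (primed) values. Here is a loop with two paths:

$$
\begin{aligned}
\mathcal Q_1&=\{x\ge0,\quad x'=x+y,\quad\ \ y'=y-1\},\\
\mathcal Q_2&=\{x\ge0,\quad x'=x+2y,\quad y'=y-1\}.
\end{aligned}
$$

It has the LLRF $\langle y+1,x\rangle$. The first component ranks the transitions with $y\ge-1$, and the second ranks the rest.

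The known polynomial-time algorithms for multipath loops restrict the definition. Bradley, Manna and Sipma [8] require a whole path to be ranked by one component. Ben-Amram and Genaim [4] require the earlier components to be non-negative as well. The class of Alias et al. [1] is contained in both. Our example belongs to none of these classes, because only constants are both non-negative and non-increasing on $\mathcal Q_1$.

After comparing the three classes, Ben-Amram and Genaim [5] close with the question of the complexity of the unrestricted one, which was used by Larraz et al. [11]. They later solved the bounded-dimension problem for a *single* path [6]. For several paths, the available complete method solves non-linear constraints over the reals [12].

The example shows where the non-linearity comes from. Write $\Delta x=x-x'$. The variable $x$ decreases for negative $y$ because $\Delta x+y\ge0$ on $\mathcal Q_1$ and $\Delta x+2y\ge0$ on $\mathcal Q_2$. No multiple of $y$ serves both paths. A search for the tuple thus multiplies an unknown component by an unknown scalar on each path. We show that these products can express arbitrary polynomial equations, already in dimension two.

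Our main result is that they can nevertheless be avoided. *A termination proof does not need the paths to agree on the earlier components.* We let each path use its own earlier components, and let each of those be justified separately on each path, and so on. The result is a tree of unknown functions of depth $d$, governed by linear constraints. An LLRF of dimension $d$ gives a solution. Conversely, any solution can be flattened into an LLRF, though usually a longer one.

Table 1 lists the results. The synthesis algorithm has exponent $O(d)$, and we show that under the Exponential Time Hypothesis (ETH) this cannot be improved to $o(d)$ by any sound method of proving termination (Theorem 5). We also prove that *weak* LLRFs, which ask only for a strict decrease, imply termination of real multipath loops with non-strict constraints (Theorem 1). Our algorithm handles them too. We do not address the existence problem with no bound on the dimension.

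| Task, for fixed $d$ | Rational or real loops | Integer loops |
|---|---|---|
| Find an LLRF, given that one of dimension $d$ exists | polynomial time (Th. 2) | exponential time (Th. 3) |
| Distinguish loops with an LLRF of dimension $d$ from non-terminating loops | PTIME (Th. 2) | coNP-complete (Th. 3) |
| Decide if dimension $d\ge2$ suffices, real coefficients | $\exists\mathbb R$-complete (Th. 4) | $\exists\mathbb R$-hard (Th. 4) |
| Decide if dimension $d\ge2$ suffices, rational coefficients | H10($\mathbb Q$)-hard (Th. 4) | H10($\mathbb Q$)-hard (Th. 4) |

**Table 1.** Results for general LLRFs of multipath loops. H10($\mathbb Q$) asks whether an integer polynomial has a rational zero. A proof of its undecidability is announced in [13].

## 2 Preliminaries

**Polyhedra.** A *polyhedron* $\mathcal Q\subseteq\mathbb R^m$ is defined by finitely many non-strict linear inequalities with rational coefficients. Its set of integer points is $I(\mathcal Q)$, and its *integer hull* $\mathcal Q_I$ is the convex hull of $I(\mathcal Q)$. We write $\operatorname{cone}(\cdot)$ for the set of non-negative combinations, with $\operatorname{cone}(\emptyset)=\{0\}$.

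We use Farkas' Lemma [15, Ch. 7] in the following forms. Let $e,e_1,\dots,e_r$ be real affine functions and let $\mathcal Q'=\mathcal Q\cap\{e_1\le0,\dots,e_r\le0\}$.

- **(F1)** If $\mathcal Q'\ne\emptyset$ and $e\ge0$ on $\mathcal Q'$, then $e+e'\ge0$ on $\mathcal Q$ for some $e'\in\operatorname{cone}(e_1,\dots,e_r)$.
- **(F2)** If $\mathcal Q'=\emptyset$, then $e'\ge1$ on $\mathcal Q$ for some $e'\in\operatorname{cone}(e_1,\dots,e_r)$.

**Multipath Linear-Constraint Loops.** An *MLC loop* is a list of polyhedra $\mathcal Q_1,\dots,\mathcal Q_k\subseteq\mathbb R^{2n}$, its *paths*, given by constraints of total bit-size $N$. The transitions of the *real loop* are the points $z=(\mathbf x,\mathbf x')$ of the paths. The *rational loop* and the *integer loop* keep only the rational and integer points, respectively. A loop *terminates* if there is no infinite sequence of states in which every consecutive pair is a transition.

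**Ranking Functions.** For an affine function $f$ on $\mathbb R^n$ and $z=(\mathbf x,\mathbf x')$, put $f(z)=f(\mathbf x)$ and $\Delta f(z)=f(\mathbf x)-f(\mathbf x')$. Let $\|f\|$ be the largest absolute value of a coefficient of $f$, including the constant term.

**Definition 1.** A tuple $\tau=\langle f_1,\dots,f_d\rangle$ *ranks* $z$ at position $i$ if

$$\Delta f_j(z)\ge0\ \text{ for all } j<i,\qquad f_i(z)\ge0,\qquad \Delta f_i(z)\ge1 .$$

It *weakly ranks* $z$ if this holds with $\Delta f_i(z)>0$ as the last condition. It is a (*weak*) *LLRF* for a loop if it (weakly) ranks each transition at some position.

A tuple can be padded with zeros, so dimension $d$ and dimension at most $d$ are interchangeable.

The rational and the real loop have the same LLRFs, because the ranked transitions form a closed set and rational points are dense in each path. They also have the same weak LLRFs with rational coefficients. Indeed, the transitions that such a tuple fails to rank form a finite union of sets defined by rational linear inequalities, strict or not. We therefore treat rational loops as real ones.

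It is convenient to build LLRFs piece by piece. Say that $f$ *removes* $z$ if $f(z)\ge0$ and $\Delta f(z)\ge1$. A tuple is a *prefix* for a loop if each component is non-increasing on the transitions not removed by earlier components. Its *residue* is the set of transitions that no component removes. The weak versions of these notions use $\Delta f(z)>0$. In both versions, the following facts are immediate from the definitions.

**Observation 1.**

1. An LLRF is the same as a prefix with empty residue.
2. A concatenation of prefixes is a prefix, and its residue is the intersection of their residues.
3. If $\Delta g\ge0$ on the residue of a prefix, then appending $ag+c$, with $a>0$, gives a prefix.
4. If $\langle f_1,\dots,f_d\rangle$ is an LLRF, then every transition with $\Delta f_j<0$ is ranked by $\langle f_1,\dots,f_{j-1}\rangle$.

## 3 Chains on a Single Path

By Observation 1(4), a component may increase only where the earlier ones do the ranking. On one path, we turn this condition into a short list of inequalities that hold on the *whole* path. The elimination step in the proof is taken from [6, Lemma 4.3 and Theorem 4.4]. We apply it to the part of the path on which a given function increases.

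**Lemma 1.** *Let $\mathcal Q$ be a polyhedron, $f$ an affine function and $\tau=\langle f_1,\dots,f_i\rangle$, with real coefficients allowed. Suppose that $\tau$ weakly ranks every point of $\mathcal Q\cap\{\Delta f<0\}$. Then there are $\alpha\in\{0,1\}^{i+1}$, $\varepsilon\ge0$, and functions*

$$g_1,\dots,g_i\in\operatorname{cone}(f_1,\dots,f_i),\qquad h_m\in\operatorname{cone}(g_1,\dots,g_{m-1})\quad(1\le m\le i+1),$$

*such that $\varepsilon>0$ or $\alpha_{i+1}=1$, and the following hold on $\mathcal Q$:*

$$g_m+\alpha_m\Delta f+\Delta h_m\ge0\qquad(1\le m\le i),\tag{1}$$

$$\alpha_{i+1}\Delta f+\Delta h_{i+1}\ge\varepsilon.\tag{2}$$

*If $\tau$ weakly ranks every point of $\mathcal Q\cap\{\Delta f\le0\}$, we can take $\varepsilon>0$.*

*Proof.* Let $P_0=\mathcal Q\cap\{\Delta f<0\}$, or $P_0=\mathcal Q\cap\{\Delta f\le0\}$ under the stronger hypothesis. Let $\tau_0=\tau$. We construct convex sets $P_m$, each weakly ranked by a subtuple $\tau_m$ of $\tau$ with $i-m$ components.

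Suppose $P_{m-1}\ne\emptyset$. At each of its points some component of $\tau_{m-1}$ is non-negative. So its image under $\tau_{m-1}$ is a convex set disjoint from the open negative orthant. A separating hyperplane gives a combination $g_m$ of the components, with non-negative coefficients that are not all zero, such that $g_m\ge0$ on $P_{m-1}$.

Consider the last position with a positive coefficient. A point weakly ranked at that position has $\Delta g_m>0$. Hence no point of

$$P_m=P_{m-1}\cap\{\Delta g_m\le0\}$$

is ranked there, and we delete that position to obtain $\tau_m$. The process ends with $P_r=\emptyset$ for some $r\le i$.

For $m\le r$, the set $P_{m-1}$ is non-empty, so its closure is

$$\mathcal Q\cap\{\Delta f\le0,\ \Delta g_1\le0,\dots,\Delta g_{m-1}\le0\}.$$

On this set $g_m\ge0$. By (F1), inequality (1) holds with some real $\alpha_m\ge0$. If $\alpha_m>0$, we divide the inequality by $\alpha_m$. This rescales $g_m$ and $h_m$, and changes none of the sets or cones involved. For $r<m\le i$, take $g_m=h_m=0$ and $\alpha_m=0$.

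Finally, let $\mathcal Q'=\mathcal Q\cap\{\Delta g_1\le0,\dots,\Delta g_r\le0\}$. Suppose that $\mathcal Q'\cap\{\Delta f\le0\}$ is empty, as it always is under the stronger hypothesis. Then (F2), followed by the same normalization, gives (2) with $\varepsilon>0$. Otherwise $\mathcal Q'$ is non-empty, and $\Delta f\ge0$ on it because $P_r=\emptyset$. Then (F1) gives (2) with $\alpha_{i+1}=1$ and $\varepsilon=0$. ∎

A non-negative real quantity can decrease strictly forever, so it is not evident that weak LLRFs prove termination. For one path this is shown in [6]. Lemma 1 gives it for any number of paths.

**Theorem 1.** *A real MLC loop that has a weak LLRF, possibly with real coefficients, terminates.*

*Proof.* Let $\langle f_1,\dots,f_d\rangle$ be a weak LLRF, and let $z_0,z_1,\dots$ be the transitions of an infinite run. Call $g$ *tame* if its total increase $\sum_t\max(0,-\Delta g(z_t))$ is finite. Tame functions form a convex cone. If $g$ is tame and $g(z_t)\ge-1$ for infinitely many $t$, then its total decrease is finite too, so $\sum_t|\Delta g(z_t)|<\infty$.

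We first prove the following claim. Suppose that $f_1,\dots,f_i$ are tame and that the conclusion of Lemma 1 holds for $f$ on a path $\mathcal Q$. Let $B$ be an infinite set of times at which $z_t\in\mathcal Q$ and $\Delta f(z_t)\le0$. Then

$$\sum_{t\in B}\bigl(\varepsilon+\alpha_{i+1}|\Delta f(z_t)|\bigr)<\infty.\tag{3}$$

To see this, we show by induction on $m$ that $\sum_t|\Delta g_m(z_t)|<\infty$. The hypothesis for smaller indices gives $\Delta h_m(z_t)\to0$. By (1), $g_m(z_t)\ge-1$ for almost all $t\in B$, and $g_m$ is tame. This completes the induction. It follows that $\sum_t|\Delta h_{i+1}(z_t)|<\infty$, and (2) yields (3).

Now $f_1$ is tame, since it never increases. Suppose that $f_1,\dots,f_i$ are tame and let $f=f_{i+1}$. By Observation 1(4), Lemma 1 applies on each path. If $f$ increases infinitely often on that path, (3) forces $\varepsilon=0$. Then $\alpha_{i+1}=1$, and (3) bounds the total increase of $f$ on the path. So $f$ is tame.

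Thus all components are tame. Apply Lemma 1 with $i=d$ and $f=0$ to a path used infinitely often. It gives $\varepsilon>0$, contradicting (3). ∎

## 4 Synthesis of LLRFs over the Rationals

In this section we prove the main theorem.

**Theorem 2.** *There is an algorithm that, given an MLC loop with $k$ paths and bit-size $N$, and a number $d\ge1$, runs in time $(2^{d^2}k^dN)^{O(1)}$ and has the following properties.*

1. *It returns either* NONE *or an LLRF for the real loop, with rational coefficients and dimension at most $2^{O(d^2)}k^d$.*
2. *It does not return* NONE *if the real loop has an LLRF of dimension $d$, even one with real coefficients.*

*The same holds with "weak LLRF" in both items.*

We refer to the two versions as the *strong mode* and the *weak mode*.

**The linear program.** In Lemma 1, the condition $h_m\in\operatorname{cone}(g_1,\dots,g_{m-1})$ is not linear in the unknown functions. We replace it by a weaker condition that involves an integer $M\ge1$, to be fixed later.

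**Definition 2.** Let $K$ be a convex cone of affine functions and let $\alpha\in\{0,1\}^{i+1}$. A *$(K,\alpha)$-chain for $f$ on $\mathcal Q$* consists of functions $g_1,\dots,g_i,u_1,\dots,u_{i+1}\in K$ and a *margin* $\varepsilon\ge0$ such that (1) and (2) hold on $\mathcal Q$ with

$$h_m=M(g_1+\dots+g_{m-1})-u_m.\tag{4}$$

Let $C(\mathcal Q,K,\alpha)$ be the set of functions $f$ that have such a chain with

$$\|f\|\le M\varepsilon.\tag{5}$$

In the weak mode, condition (5) is omitted when $\alpha_{i+1}=1$.

For fixed $M$ and $\alpha$, conditions (1), (2), (4) and (5) are linear and homogeneous in $f$, the $g_m$, the $u_m$ and $\varepsilon$ jointly. So $C(\mathcal Q,K,\alpha)$ is a convex cone containing $0$. Let $D(\mathcal Q)$ be the cone of functions with $\Delta f\ge0$ on $\mathcal Q$. Using sums of cones, define

$$
K_1=\bigcap_{\ell=1}^kD(\mathcal Q_\ell),\qquad
K_{i+1}=\bigcap_{\ell=1}^k\Bigl(D(\mathcal Q_\ell)+\sum_{\alpha\in\{0,1\}^{i+1}}C(\mathcal Q_\ell,K_i,\alpha)\Bigr).\tag{6}
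$$

The sum over $\alpha$ takes the place of a choice of $\alpha$ on each path.

The system $S_d(M)$ states:

> On every path, the zero function has a $(K_d,\alpha)$-chain with margin $1$, where $\alpha=(0,\dots,0)\in\{0,1\}^{d+1}$.

In this system, every requirement of the form $g\in K_i$ is expanded by (6), *with fresh unknowns for each occurrence*.

*Example 1.* In the loop of Sect. 1, we have $y\in K_1$. On $\mathcal Q_\ell$, the function $x$ has a chain with $\alpha=(1,0)$, $g_1=\ell y$, $u_1=u_2=0$ and $\varepsilon=1$. Hence $x\in K_2$. The two paths use different functions $g_1$, and no constraint says that these are proportional.

**Completeness.**

**Lemma 2.** *If the real loop has an LLRF of dimension $d$ with real coefficients, then $S_d(M)$ is feasible for all sufficiently large $M$. In the weak mode, a weak LLRF suffices.*

*Proof.* Let the tuple be $\langle f_1,\dots,f_d\rangle$. We show by induction on $i\le d$ that $f_1,\dots,f_i\in K_i$ for all large $M$. The case $i=1$ holds because $f_1$ never increases.

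For the step, fix $f\in\{f_1,\dots,f_{i+1}\}$ and a path $\mathcal Q$. It suffices to put $f$ in one of the summands of (6) for this path. Assume $f\notin D(\mathcal Q)$, so that $\mathcal Q\cap\{\Delta f<0\}$ is non-empty. By Observation 1(4), this set is ranked by $\langle f_1,\dots,f_i\rangle$, weakly so in the weak mode. Hence Lemma 1 applies.

In the strong mode, the points ranked by $\langle f_1,\dots,f_i\rangle$ form a closed set. This set then contains the closure $\mathcal Q\cap\{\Delta f\le0\}$, and we can take $\varepsilon>0$. So in either mode $\varepsilon>0$ whenever (5) is required, and (5) holds for large $M$.

Write the functions given by Lemma 1 as $h_m=\sum_{s<m}\beta_{ms}g_s$, and put

$$u_m=\sum_{s<m}(M-\beta_{ms})g_s .$$

Then (4) holds. For large $M$, all $g_m$ and $u_m$ lie in $\operatorname{cone}(f_1,\dots,f_i)$, which is contained in $K_i$. Thus $f\in C(\mathcal Q,K_i,\alpha)$. There are finitely many pairs $(f,\mathcal Q)$, so the induction is complete.

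Finally, apply Lemma 1 on each path with $i=d$ and $f=0$. Here $\alpha$ is irrelevant and $\varepsilon>0$. Divide all $g_m$ and $h_m$ by $\varepsilon$, and define $u_m$ as above. This gives the chains required by $S_d(M)$. ∎

**Soundness.** We first show how to use one chain.

**Lemma 3.** *Consider a chain for $f$ on a path $\mathcal Q$, and a prefix on whose residue all $\Delta g_m$ and $\Delta u_m$ are non-negative. By appending $i$ components we can obtain a prefix with residue $R$ such that:*

1. *if $\varepsilon>0$, then $\Delta f>0$ on $R\cap\mathcal Q$;*
2. *in the weak mode, if $\alpha_{i+1}=1$, then $\Delta f\ge0$ on $R\cap\mathcal Q$.*

*Proof.* In the strong mode we may assume $\varepsilon>0$. Put

$$\delta=\frac{\min(1,\varepsilon)}{M(i+1)}$$

and append $(g_m+1)/\delta$ for $m=1,\dots,i$. The result is a prefix by Observation 1(3).

Suppose that $z\in R\cap\mathcal Q$ and $\Delta f(z)\le0$. We claim that $\Delta g_m(z)<\delta$ for all $m$. If this holds for all indices below $m$, then (4) and $\Delta u_m(z)\ge0$ give

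$$\Delta h_m(z)\le Mi\delta<\min(1,\varepsilon).\tag{7}$$

By (1), $g_m(z)\ge-1$. Since $(g_m+1)/\delta$ does not remove $z$, we get $\Delta g_m(z)<\delta$, which proves the claim. Now (7) also holds for $m=i+1$, and this contradicts (2).

In the weak mode, append $g_1,\dots,g_i$. Again let $z\in R\cap\mathcal Q$ with $\Delta f(z)\le0$. The same induction gives, in turn, $\Delta h_m(z)\le0$, $g_m(z)\ge0$ and $\Delta g_m(z)\le0$. Then (2) yields $\alpha_{i+1}\Delta f(z)\ge\varepsilon$. This is impossible if $\varepsilon>0$, and it forces $\Delta f(z)=0$ if $\alpha_{i+1}=1$. ∎

**Lemma 4.** *For any $M\ge1$, a rational solution of $S_d(M)$ can be converted in polynomial time into an LLRF of dimension at most $2^{O(d^2)}k^d$. In the weak mode the result is a weak LLRF.*

*Proof.* For each occurrence of a requirement $f\in K_i$ in the system, we construct a prefix on whose residue $\Delta f\ge0$. Let $r_i$ bound its dimension. For $i=1$ the empty prefix works, so $r_1=0$.

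For $f\in K_{i+1}$, the solution provides on each path $\mathcal Q_\ell$ a decomposition

$$f=f_\ell+\sum_\alpha f_{\ell,\alpha},\qquad f_\ell\in D(\mathcal Q_\ell),$$

together with a chain for each $f_{\ell,\alpha}$. If a chain has margin zero and is subject to (5), then $f_{\ell,\alpha}=0$ and we ignore it. For any other chain, concatenate the prefixes already constructed for its $2i+1$ functions and apply Lemma 3. This gives a prefix such that $\Delta f_{\ell,\alpha}\ge0$ on the part of its residue that lies in $\mathcal Q_\ell$.

Concatenate these prefixes over all $\ell$ and $\alpha$. By Observation 1(2), $\Delta f\ge0$ on the whole residue. Moreover,

$$r_{i+1}\le k\,2^{i+1}\bigl((2i+1)r_i+i\bigr),$$

so $r_d\le2^{O(d^2)}k^{d-1}$.

Now treat the $k$ chains for the zero function in the same way. Their margin is $1$, so by Lemma 3(1) the $\ell$-th of them gives a prefix whose residue misses $\mathcal Q_\ell$. The concatenation of these prefixes has empty residue and dimension at most $k((2d+1)r_d+d)$. ∎

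**Choosing $M$.** The threshold in Lemma 2 depends on the unknown LLRF. The following standard argument replaces it by a number we can compute.

**Lemma 5.** *Consider a finite system $A\mathbf w\ge\mathbf b$ in $W$ unknowns. Suppose that all its entries have the form $c+c'M$, with integers $|c|,|c'|\le H$, where $H\ge1$. Put*

$$M_0=(W+1)!\,(2H)^{W+1}+2.$$

*Then the system is feasible for every $M\ge M_0$ or for no $M\ge M_0$.*

*Proof.* By Farkas' Lemma and Carathéodory's theorem, the system is infeasible iff $(0,\dots,0,1)$ is a non-negative combination of linearly independent rows of $(A\mid\mathbf b)$. Add $(0,\dots,0,1)$ as a row to this matrix. For any given set of rows, independence, membership in their span and the signs of the coefficients are determined by the signs of the minors of the extended matrix, by Cramer's rule.

Each minor is an integer polynomial in $M$ whose coefficients are at most $M_0-2$ in absolute value. By Cauchy's bound on roots, its sign is constant for $M\ge M_0$. ∎

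> **Algorithm 1: Synthesizing LLRFs**
>
> 1. Discard the empty paths.
> 2. Construct $S_d(M)$ as a finite linear system with parameter $M$.
> 3. Substitute the number $M_0$ of Lemma 5 and solve the system.
> 4. If it is infeasible, return NONE. Otherwise return the tuple given by Lemma 4.

*Proof of Theorem 2.* Expanding one requirement $f\in K_{i+1}$ creates $k\,2^{i+1}(2i+1)$ requirements for $K_i$. So $S_d(M)$ has at most $2^{O(d^2)}k^d$ unknown functions and conditions.

The only conditions that are not yet finite linear systems have the form "$e\ge0$ on $\mathcal Q_\ell$", where the coefficients of $e$ are affine in the unknowns. Since $\mathcal Q_\ell$ is non-empty, such a condition says that $e$ is a non-negative combination of the constant $1$ and the slacks of the constraints of $\mathcal Q_\ell$. This is linear in the unknowns and the new multipliers.

After clearing denominators, we obtain a system as in Lemma 5, with $\log H\le N^{O(1)}$ and at most $2^{O(d^2)}k^dN^{O(1)}$ rows and unknowns. The bit-size of $M_0$ is polynomial in these quantities. Polynomial-time linear programming gives the time bound, and it yields a rational solution whenever a real one exists. Item 1 now follows from Lemma 4, and item 2 from Lemmas 2 and 5. ∎

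Note that the large constant is needed only for completeness. A solution for any $M\ge1$ is a valid termination proof.

Theorem 2 also covers control-flow graphs in which each location has its own tuple of dimension $d$. Give each location a private copy of the variables and a flag. Represent a state at that location by setting its flag to 1, and all other copies and flags to 0. Each edge becomes a path, and an affine function of the new variables amounts to an independent affine function at each location.

## 5 Synthesis of LLRFs over the Integers

For integer loops we run the weak mode on the integer hulls.

**Theorem 3.** *Fix $d\ge1$.*

1. *There is an exponential-time algorithm that, given an integer MLC loop, returns either* NONE *or an LLRF with integer coefficients and dimension $O(k^d)$. It returns an LLRF whenever the loop has one of dimension $d$, even with real coefficients.*
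2. *The set of loops for which it returns an LLRF is in coNP.*
3. *Distinguishing integer loops with an LLRF of dimension $d$ from non-terminating integer loops is coNP-hard.*

We use the following fact [15, Theorems 16.1 and 17.1]. There is a polynomial $p$ such that, for every path $\mathcal Q$ with $I(\mathcal Q)\ne\emptyset$,

$$\mathcal Q_I=\operatorname{conv}(X)+\operatorname{cone}(Y).\tag{8}$$

Here $X$ consists of the integer points of $\mathcal Q$ of bit-size at most $p(N)$, and $Y$ consists of the integer recession directions of $\mathcal Q$ of bit-size at most $p(N)$. If $I(\mathcal Q)=\emptyset$, we put $X=Y=\emptyset$.

The passage to weak LLRFs on the integer hull comes from the single-path treatment in [6, Sect. 5]. We include a short proof of the form we need.

**Lemma 6.** *If $\langle f_1,\dots,f_d\rangle$ is an LLRF for the integer loop, then for some constant $c$ the tuple $\langle f_1+c,\dots,f_d+c\rangle$ is a weak LLRF for the real loop $(\mathcal Q_1)_I,\dots,(\mathcal Q_k)_I$.*

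*Proof.* Fix a path $\mathcal Q$ with integer points. Let $Z$ be the finite set of sums of one element of $X$ and the elements of a subset of $Y$. Take $c$ at least as large as all differences $|f_j(\zeta)-f_j(\zeta')|$ with $\zeta,\zeta'\in Z$, over all $j$ and all such paths.

Let $z\in\mathcal Q_I$. Round down the coefficients of $Y$ in a representation (8) of $z$, and let $y_0$ be the resulting integer recession direction. Then $z\in\operatorname{conv}(y_0+Z)$ and $y_0+Z\subseteq I(\mathcal Q)$. Write $z$ as a convex combination, with positive weights, of points $z_1,\dots,z_r\in y_0+Z$.

Let $i$ be the least position at which any of these points is ranked, and let $z_s$ be ranked there. All the points satisfy $\Delta f_j\ge0$ for $j\le i$, and $\Delta f_i(z_s)>0$. Hence $\Delta f_j(z)\ge0$ for $j<i$ and $\Delta f_i(z)>0$. Finally, $f_i(z)+c\ge f_i(z_s)\ge0$. ∎

*Proof of Theorem 3.* Form $S_d(M)$ in the weak mode for the integer hulls. Express each condition "$e\ge0$ on $\mathcal Q_I$" by requiring that $e$ be non-negative on $X$ and that its linear part be non-negative on $Y$. The system has exponentially many rows. However, the number $W$ of unknowns and the bit-size of the entries are polynomial, and therefore so is the bit-size of $M_0$.

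We can construct and solve this system in exponential time. If an LLRF of dimension $d$ exists, it is feasible by Lemmas 6, 2 and 5. From any rational solution, Lemma 4 gives a weak LLRF for the hulls. Scale each component by a positive number so that its coefficients are integers. A strict decrease on an integer transition is then a decrease by at least 1. This proves item 1.

If the system is infeasible, Helly's theorem gives an infeasible subsystem of at most $W+1$ rows. A row that comes from $X$ or $Y$ is specified by its condition and its vector. For a vector of $Y$ we also supply an integer point of the path. These data have polynomial size. Their validity, and the infeasibility of the subsystem, can be checked in polynomial time. This proves item 2.

For item 3, consider the loop $\{A\mathbf x\le\mathbf b,\ \mathbf x'=\mathbf x\}$, as in the reduction from integer programming in [4]. If $A\mathbf x\le\mathbf b$ has an integer solution, the loop does not terminate. Otherwise every tuple is an LLRF for it. ∎

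## 6 Complexity of the Exact Dimension

Algorithm 1 may return more than $d$ components. In this section we show what it would cost to forbid this. For $\mathbb F\in\{\mathbb Q,\mathbb R\}$, let $\mathrm{LLRF}(d,\mathbb F)$ be the problem of deciding whether an MLC loop has an LLRF of dimension $d$ with *coefficients* in $\mathbb F$. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. Deciding whether an integer polynomial has a real zero is complete for it [14].

**Theorem 4.** *Fix $d\ge2$. Deciding whether an integer polynomial has a zero over $\mathbb F$ reduces in polynomial time to $\mathrm{LLRF}(d,\mathbb F)$, for integer, rational and real loops alike. For rational and real loops, $\mathrm{LLRF}(d,\mathbb R)$ is $\exists\mathbb R$-complete.*

Thus, given the undecidability of H10($\mathbb Q$) announced in [13], $\mathrm{LLRF}(2,\mathbb Q)$ is undecidable. Nothing else in this paper depends on [13]. The rest of this section proves Theorem 4.

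Membership in $\exists\mathbb R$ follows from the template method [12]. The unranked points of a path form a union of solution sets of linear systems, and the number of these systems depends only on $d$. By Motzkin's transposition theorem, the emptiness of each is an existential condition on the coefficients of the tuple. For hardness we begin with $d=2$.

**Equations.** Evaluate the given polynomial by a straight-line program, representing every value as a difference of two positive numbers. Pairs are added coordinatewise and negated by swapping. The product of $(s,t)$ and $(s',t')$ is $(ss'+tt',st'+ts')$, and the constant 1 is $(2,1)$.

Introduce unknowns $a=(a_0,\dots,a_m)$ for all the positive quantities, with $a_0$ standing for 1. We obtain equations $a_i+a_j=a_l$ and $a_ia_j=a_l$, and a final equation $a_i=a_l$. When $a_0=1$, each has the form

$$\beta(a)\,\gamma(a)=a_0\,\eta(a),\tag{9}$$

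where $\beta,\gamma,\eta$ are integer linear forms and $\gamma$ is a single unknown. For each $j$, we add the *trivial* equation with $\beta=\eta=a_j$ and $\gamma=a_0$.

A solution over $\mathbb F$ with $a_0=1$ gives a zero of the polynomial. Conversely, a zero gives such a solution in which all $a_j$ are positive.

**Transitions.** The program variables are two vectors $\mathbf u,\mathbf v$ of length $m+1$. We identify linear forms with their coefficient vectors, and write $\mathbf e_0$ for the vector of the form $a_0$. The loop has the path

$$\mathcal Q_*=\{\mathbf u=0,\ \mathbf v=0,\ \mathbf u'=-\mathbf e_0\},$$

on which $\mathbf v'$ is free. For each equation $E=(\beta,\gamma,\eta)$ it also has the path

$$\mathcal Q_E=\{\mathbf u=s\gamma+t\eta,\ \ \mathbf v=0,\ \ \mathbf u'=\mathbf u-\mathbf e_0,\ \ \mathbf v'=s\mathbf e_0+t\beta\ \mid\ s,t\in\mathbb R\}.$$

Gaussian elimination gives a constraint representation of this affine subspace.

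**From a solution to an LLRF.** Let $a$ be a positive solution with $a_0=1$. Put $c=\max_ja_j$ and

$$f_1=a\cdot\mathbf u+c,\qquad f_2=a\cdot\mathbf v.$$

On every real transition, $\Delta f_1=1$ and $f_2=0$. So transitions with $f_1\ge0$, which include all of $\mathcal Q_*$, are ranked at position 1. On $\mathcal Q_E$, equation (9) gives

$$a\cdot\mathbf u=\gamma(a)\bigl(s+t\beta(a)\bigr)=-\gamma(a)\,\Delta f_2 .$$

Hence $f_1<0$ implies $\Delta f_2>c/\gamma(a)\ge1$, and the transition is ranked at position 2.

**From an LLRF to a solution.** Suppose that $\langle f_1,f_2\rangle$ has coefficients in $\mathbb F$ and ranks all integer transitions. Since $f_1$ does not increase on $I(\mathcal Q_*)$, it does not involve $\mathbf v$. Write

$$f_1=a\cdot\mathbf u+c_1,\qquad f_2=b'\cdot\mathbf u+b\cdot\mathbf v+c_2 .$$

Then $\Delta f_1=a_0\ge0$ on every transition.

Take the path of a trivial equation, with $t=0$ and integer $s$. There

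$$f_1=a_0s+c_1,\qquad f_2=b'_0s+c_2,\qquad\Delta f_2=b'_0-b_0s .$$

For all sufficiently negative $s$, the transition is not ranked at position 1, because either $a_0=0$ or $f_1<0$. So $f_2\ge0$ for these $s$, which gives $b'_0\le0$. Then $\Delta f_2\ge1$ gives $b_0>0$. As $b\ne0$, the function $f_2$ increases on some point of $I(\mathcal Q_*)$. That point must be ranked at position 1, so $a_0>0$.

On any path $\mathcal Q_E$ we have

$$f_1=s\gamma(a)+t\eta(a)+c_1,\qquad\Delta f_2=b'_0-\bigl(sb_0+t\beta(b)\bigr).$$

Suppose that $(\gamma(a),\eta(a))$ and $(b_0,\beta(b))$ were linearly independent. Then some integer pair $(s,t)$ would satisfy $s\gamma(a)+t\eta(a)<0$ and $sb_0+t\beta(b)>0$. A large multiple of it would give an integer transition with $f_1<0$ and $\Delta f_2<0$, which is not ranked. Therefore

$$\beta(b)\,\gamma(a)=b_0\,\eta(a).$$

The trivial equations now give $b/b_0=a/a_0$. The other equations say that this common vector is a solution of (9), and its coordinate $0$ equals 1.

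**Larger dimensions.** For $d>2$, add variables $w_1,\dots,w_{d-2}$, and let the existing paths leave them unchanged. For each $i\le d-2$ add the path

$$\mathcal W_i=\{w_i\ge0,\ \ w_i'=w_i-1,\ \ w_j'=w_j\text{ for }j<i\},$$

with all other variables unconstrained. Prepending $w_1,\dots,w_{d-2}$ to an LLRF of the old loop gives an LLRF of the new one.

Conversely, take an LLRF of dimension $d$ for the new integer loop. By induction on $i\le d-2$, its $i$-th component involves only $w_1,\dots,w_i$. Indeed, the earlier components are unchanged by $\mathcal W_i$, so the $i$-th must not increase there, while all other variables change freely. Thus the first $d-2$ components rank no transition of the old paths. The last two, with all $w_i$ set to 0, form an LLRF for the old integer loop. Theorem 4 follows. ∎

## 7 The Dependence on the Dimension

The exponent in Theorem 2 is linear in $d$. In this section we show that under ETH this is necessary, even for a prover that uses some other kind of termination argument.

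**Theorem 5.** *Given a graph $G$ with $q$ vertices and a number $2\le p\le q$, one can construct in polynomial time an MLC loop such that:*

1. *if $G$ has a clique of size $p$, the real loop has an LLRF of dimension $p+1$ with integer coefficients;*
2. *otherwise, the integer loop does not terminate.*

*Consequently, over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, distinguishing loops with an LLRF of dimension $d$ from non-terminating loops is NP-hard when $d$ is given in unary. Under ETH, it cannot be done in time $\varphi(d)N^{o(d)}$ for any computable $\varphi$.*

The last assertion follows from items 1 and 2 because, under ETH, $p$-Clique cannot be decided in time $\varphi(p)q^{o(p)}$ [9]. It remains to give the construction.

The idea is that an infinite run repeatedly carries out an exhaustive refutation of the existence of a clique. If a clique exists, it selects one branch of this refutation, and that branch is an LLRF. Let $G=(V,E)$ have no self-loops. Call $\sigma\in V^p$ a clique if $\sigma_j\sigma_{j'}\in E$ for all $j<j'$.

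**Variables.** A *table of order $i$* consists of numbers $X[0]$ and $X[j,v]$, for $1\le j\le i$ and $v\in V$. Its value at $\pi\in V^i$ is

$$X(\pi)=X[0]+\sum_{j=1}^iX[j,\pi_j].$$

The state holds a table $X_{i,v}$ of order $i$ for each $0\le i<p$ and $v\in V$. It also holds one table $X_p$ of order $p$, and we let $X_{p,v}$ denote $X_p$ for every $v$. Finally, there are scratch variables $m_{w,j}$ for $w\in V$ and $1\le j<p$.

**Transitions.** Every path has the guard $X_{0,v}[0]\le0$ for all $v$. Each path *updates* one table, and we write $U$ for the increment of that table (primed minus unprimed). All other tables *drift*: their entry $[0]$ grows by 1, and their other entries are unchanged. There are two kinds of paths.

- For all $1\le j<j'\le p$ and $v,v'\in V$ with $vv'\notin E$, including $v=v'$, there is a path that updates $X_p$. It requires
 $$U[0]\ge1,\qquad U[j,v]=U[j',v']=1-U[0],$$
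 and that all other entries of $U$ be zero.
- For all $0\le i<p$ and $v\in V$, there is a path that updates $X_{i,v}$ subject to
 $$U(\pi)\ge X_{i+1,w}(\pi v)\qquad\text{for all }\pi\in V^i,\ w\in V.\tag{10}$$

Condition (10) is expressed by polynomially many constraints, using the primed scratch variables, which are otherwise unconstrained. For each $w$ we require

$$
\begin{aligned}
m'_{w,j}&\le U[j,y]-X_{i+1,w}[j,y]\qquad(1\le j\le i,\ y\in V),\\
U[0]+\sum_{j=1}^i m'_{w,j}&\ge X_{i+1,w}[0]+X_{i+1,w}[i+1,v].
\end{aligned}
$$

Taking each $m'_{w,j}$ to be the minimum of its upper bounds shows that this is equivalent to (10), over the integers as well as the reals.

**Lemma 7.** *If $\sigma$ is a clique, the real loop has an LLRF of dimension $p+1$ with integer coefficients.*

*Proof.* Put $F_p=X_p(\sigma)$ and $F_i=X_{i,\sigma_{i+1}}(\sigma_1\dots\sigma_i)$ for $i<p$. These are linear functions of the state.

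The function $F_p$ grows by at least 1 in every transition. This is clear when $X_p$ drifts. When $X_p$ is updated, $\sigma$ selects at most one of the two entries $1-U[0]\le0$, so $U(\sigma)\ge1$. For $i<p$, the function $F_i$ grows by 1 when its table drifts, and by at least $F_{i+1}$ when its table is updated, by (10).

Given a transition, let $i$ be the largest index with $F_i\le1$. It exists because the guard gives $F_0\le0$. Every $F_j$ with $j\ge i$ then grows by at least 1. Hence $\langle1-F_p,\dots,1-F_0\rangle$ ranks the transition at the position of $1-F_i$. ∎

**Lemma 8.** *If there is no clique, the integer loop does not terminate.*

*Proof.* Let $T_p=1$ and $T_i=qT_{i+1}+1$ for $i<p$. We first ignore the guard and prove the following by downward induction on $i$.

> From any integer state, and for any $\pi\in V^i$, $v\in V$ and integer $B$, there are $T_i$ integer steps after which $X_{i,v}(\pi)\le B$. The last step updates $X_{i,v}$, and the earlier steps update only tables of order greater than $i$.

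For $i=p$, the sequence $\pi$ contains a non-adjacent pair. On the corresponding path, $U(\pi)=2-U[0]$, which can be made as negative as we wish.

For $i<p$, put $B'=B-X_{i,v}(\pi)-qT_{i+1}$, using the current value of the table. For each $w\in V$ in turn, apply the hypothesis to $X_{i+1,w}$, the sequence $\pi v$ and the bound $B'-qT_{i+1}$. After these $qT_{i+1}$ steps, $X_{i+1,w}(\pi v)\le B'$ for all $w$. If $i+1<p$, this holds because each of these tables only drifts after its turn. If $i+1=p$, it holds by the last application.

Now update $X_{i,v}$ with $U[0]=B'$, with $U[j,\pi_j]=0$ for all $j$, and with all remaining entries equal to a large integer. Condition (10) holds at $\pi$ because $U(\pi)=B'$. It holds at every other sequence because of the large entries. Afterwards $X_{i,v}(\pi)=B$, which completes the induction.

Start from an integer state with all $X_{0,v}[0]\le-qT_0$. In one *round*, apply the statement with $i=0$ and $B=-2qT_0$ to each $v$ in turn. A round takes $qT_0$ steps. So every $X_{0,v}[0]$ stays non-positive throughout, and ends at most at $-qT_0$. Thus the guard always holds, and rounds can be repeated forever. ∎

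Lemmas 7 and 8 prove Theorem 5.

## 8 Related Work

Complete polynomial-time algorithms for restricted LLRFs of rational multipath loops appear in [1, 4, 5]. The papers [4, 5] also prove coNP-completeness over the integers, and our use of small infeasible subsystems in Theorem 3 follows theirs. For the class of Bradley, Manna and Sipma, [5] shows that finding a function is easier than meeting a bound on its dimension. Theorems 2 and 4 exhibit a much wider gap of this kind for the general class. The earlier algorithms need no bound on the dimension for their own classes, so ours complements them.

Larraz et al. [11] construct general LLRFs with Max-SMT solving. Leike and Heizmann [12] give a method that is complete over the reals for a fixed template, using non-linear constraints. Zhu and Kincaid [17] give a termination analysis that is guaranteed to succeed when a ranking function of a certain lexicographic polynomial class exists. The area is surveyed in [7].

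The closest work is [6]. It shows that on a single path, general LLRFs reduce to nested ranking functions of the same dimension, which can be found by linear programming. Lemmas 1 and 6 build on its ideas, as indicated above. Theorem 4 shows that no polynomial-time method of this kind can preserve the dimension for several paths, unless $\mathrm P=\exists\mathbb R$.

Ben-Amram, Doménech and Genaim [3] characterize multiphase ranking functions of single-path loops by iterating an operator on whole cones of functions. The iteration (6) is in a similar spirit. Its use of a sum of cones in place of a disjunction is familiar from disjunctive programming [2].

Without a bound on the dimension, the existence of multiphase ranking functions was recently shown to be decidable for affine single-path loops by Genaim [10], and coNP-complete for all single-path loops by Zhao, Zhao and Gan [16]. The latter authors also announce companion notes on the open problems of [7], which we have not seen.

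## 9 Conclusion

For rational loops, the two relaxations discussed at the end of [5] can be combined while keeping polynomial time, for every fixed bound on the dimension of the LLRF that is assumed to exist. The output must be allowed to have more components. Insisting on the original dimension makes the problem as hard as solving polynomial equations, and under ETH the exponent of the running time cannot be $o(d)$. Over the integers, the promise problem is coNP-complete, just as it is for a single linear ranking function.

We have not tried to optimize the dimension of the output. It would be interesting to know whether, for fixed $d$, the bound $O(k^d)$ can be replaced by a polynomial in $k$ whose degree does not depend on $d$.
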